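\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\I}{\mathcal I}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Smooth or Sudden Asymmetry in the Markov Switching GARCH Model: Estimation, Testing and Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov switching smooth transition GARCH model differs from the threshold model only through its logistic slopes $\gamma_j$, and becomes that model at $\gamma_j=\infty$. We develop likelihood inference for the slopes that is valid up to and including infinity. From $n$ observations, $\gamma_j^{-5/2}$ is estimated at the optimal rate $n^{-1/2}$, uniformly in $\gamma_j$. Smooth and sudden transitions can be consistently distinguished if and only if $\min_j\gamma_j=o(n^{1/5})$. At this boundary the likelihood converges to that of a Gaussian white noise model, which gives the limit laws of the estimator, the posterior and the likelihood ratio statistic. When the transition is sudden, the fitted slopes are nevertheless finite with probability tending to one. We obtain a test of sudden against smooth asymmetry, confidence sets with uniformly exact asymptotic coverage, and the exact order $\sum_j\gamma_j^{-5}$ of the forecasting gain from smoothness. The regimes are hidden, and the returns need not have a finite variance.
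\end{abstract}

\section{Introduction}
Models for the conditional variance of returns go back to Engle \cite{engle} and Bollerslev \cite{boll}. Hamilton and Susmel \cite{ham} let the parameters depend on a hidden Markov chain. Haas et al.\ \cite{haas} gave the version used here, in which each regime runs its own GARCH recursion. For this version Liu \cite{liu} studied stationarity, and Krabbe \cite{krabbe} proved consistency and asymptotic normality of the maximum likelihood (ML) estimator.

Negative returns tend to raise volatility more than positive ones, and there are two common ways to describe this. In the threshold model of Glosten et al.\ \cite{gjr}, the coefficient of the squared return changes suddenly at zero. Ardia \cite{ardia} placed a threshold structure in each regime. In the models of Gonz\'alez-Rivera \cite{gr}, Lubrano \cite{lub} and Medeiros and Veiga \cite{mv}, the coefficient changes along a logistic curve with slope $\gamma$. Alemohammad, Rezakhah and Alizadeh \cite{ara} combined the logistic transition with Markov switching. Their case for the resulting MS-STGARCH model is that it should improve on the threshold model when the transition is smooth.

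This raises the question of whether the data can tell the two apart. The threshold model lies at $\gamma=\infty$, where the information about the slope vanishes. The difficulty is well known for smooth transition models in general, see Ter\"asvirta \cite{ter}. Lubrano \cite{lub} observed that a flat prior on the slope gives an improper posterior. Noh and Lee \cite{noh} studied identifiability of finite slopes. For autoregressions, Ekner and Nejstgaard \cite{ekner} reparametrized the slope and chose between the two models by information criteria, and Gao et al.\ \cite{gao} built tests by treating them as separate families. Asymptotic work commonly confines the slope to a compact interval, as recently in Mendes \cite{mendes}. We know of no limit theory at $\gamma=\infty$ for a smooth transition GARCH model, even with one regime.

In this paper we supply that theory for any number $K$ of hidden regimes. We show that the likelihood concentrates at rate $\sqrt n$ in the coordinates $\gamma_j^{-5/2}$, uniformly over slopes bounded away from zero. For slopes of order $n^{1/5}$ or larger, we identify its limit. It follows that a finite fitted slope is not in itself evidence of smoothness, since threshold data produce one with probability tending to one. We then give a test that attains the detection boundary and confidence sets that are valid for all these slopes, finite or not. We also determine how much smoothness can add to a density forecast.

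The proofs use the likelihood process method of Ibragimov and Has'minskii \cite{ih} and the forgetting property of the filter, as in Douc et al.\ \cite{dmr}. Uniformity is obtained along drifting sequences of parameters, as in Andrews and Cheng \cite{ac}. The confidence sets use the grid bootstrap idea of Hansen \cite{hansen}.

Section 2 presents the model and Section 3 its statistical properties. Estimation is studied in Section 4, testing in Section 5 and forecasting in Section 6. Section 7 concludes. The proofs are in the appendices.

\section{Markov switching asymmetric GARCH model}
Let $\{\varepsilon_t\}$ be iid standard normal. Let $\{Z_t\}$ be an independent, unobserved Markov chain on $\{1,\dots,K\}$, $K\ge1$, with transition matrix $P=(p_{jk})$. The model of \cite{ara} is
\begin{gather}
y_t=\varepsilon_t\sqrt{H_{Z_t,t}},\qquad H_{j,t+1}=a_{0j}+g_j(y_t)+b_jH_{j,t},\label{model}\\
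g_j(y)=y^2\{a_{1j}(1-w(\gamma_jy))+a_{2j}w(\gamma_jy)\},\qquad w(u)=\frac1{1+e^{-u}}.\notag
\end{gather}
The initial vector $H_1=(H_{j,1})$ and the law of $Z_1$ are fixed and known, with positive entries. Put
\[
\tau_j=1/\gamma_j,\qquad s_j=\tau_j^{5/2},\qquad \Delta_j=a_{1j}-a_{2j},\qquad \omega_j=a_{0j}/(1-b_j).
\]
Then
\begin{equation}\label{split}
g_j(y)=y^2(a_{1j}1_{\{y<0\}}+a_{2j}1_{\{y>0\}})+\Delta_j\psi_{\tau_j}(y),\qquad
\psi_\tau(y)=\frac{\operatorname{sgn}(y)\,y^2}{1+e^{|y|/\tau}}.
\end{equation}
We set $\psi_0=0$, so that $\tau=(\tau_1,\dots,\tau_K)=0$ is the threshold model. The function $\psi_\tau(y)=\tau^2\psi_1(y/\tau)$ has height of order $\tau^2$ on a window of width $\tau$. Hence $\int\psi_\tau^2\,dy=c_*\tau^5$, with $c_*\approx1.204$. This is the source of the exponent five.

Write $\theta=(\vartheta,\tau)$, where $\vartheta$ collects the $a_{0j},a_{1j},a_{2j},b_j$ and the free entries of $P$. With $e_j$ the $j$th unit vector and $a_1=(a_{1j})$, $a_2=(a_{2j})$, let
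\[
A_t=\operatorname{diag}(b_1,\dots,b_K)+\varepsilon_t^2(a_11_{\{\varepsilon_t<0\}}+a_21_{\{\varepsilon_t>0\}})e_{Z_t}^\top .
\]
Let $\lambda(\vartheta)=\lim_t t^{-1}E\log\|A_t\cdots A_1\|$, computed for the stationary chain. We assume throughout:
\begin{itemize}
\item[(A1)] $V$ is a compact set of values of $\vartheta$ on which $a_{0j},a_{1j},a_{2j},p_{jk}>0$ and $0<b_j<1$.
\item[(A2)] On $V$, all $\Delta_j\ne0$ and $\omega_1<\dots<\omega_K$.
\item[(A3)] $V_0$ is a compact subset of the interior of $V$ on which $\lambda(\vartheta)<0$.
\end{itemize}
The model is fitted over $\Theta=V\times[0,\bar\tau]^K$. The true parameter lies in $\Theta_0=V_0\times[0,\tau^*]^K$, where $0<\tau^*<\bar\tau$.

The slope $\gamma_j$ has no effect if $\Delta_j=0$. The ordering in (A2) labels the regimes by the variances they approach in a quiet market. Condition (A3) is the usual Lyapunov condition for strict stationarity of the threshold model, compare \cite{liu}, and it allows infinite variance.

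\section{Statistical properties of the model}
\subsection{Conditional density}
Let $\I_t=\sigma(y_1,\dots,y_t)$, $\alpha_j^{(t)}=P(Z_t=j\mid\I_{t-1})$ and $x_t=(H_t,\alpha^{(t)})$. Let $\phi(\cdot\,;H)$ be the $N(0,H)$ density. Given $\I_{t-1}$, the density of $y_t$ is $f(\cdot\mid x_t)$, where
\[
f(y\mid x)=\sum_j\alpha_j\phi(y;H_j),\qquad x=(H,\alpha).
\]
The weights are updated by
\begin{equation}\label{filter}
\alpha_k^{(t+1)}=\sum_j\pi_j(x_t,y_t)p_{jk},\qquad \pi_j(x,y)=\frac{\alpha_j\phi(y;H_j)}{f(y\mid x)}.
\end{equation}
We write (\ref{model}) and (\ref{filter}) together as $x_{t+1}=F_\theta(x_t,y_t)$. Thus $\{x_t\}$ is a Markov chain. The log-likelihood is $\ell_n(\theta)=\sum_{t\le n}l_t$, with $l_t=\log f(y_t\mid x_t)$. We write $P_\theta$ for the law of the process, and $P_{\theta,x}$ when it starts from another state $x$.

\subsection{Stability}
Let $J(x)=\sum_{t\ge1}E_{\theta,x}[\nabla_Hl_t\,\nabla_Hl_t^\top]$. This is the Fisher information that all observations carry about the initial variances $H$.

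\begin{proposition}\label{stab}
For $\theta\in\Theta_0$ the chain $\{x_t\}$ has a unique invariant law $\mu_\theta$. If $\theta_n\to\theta$ in $\Theta_0$ and $\Phi$ is bounded and continuous, then $n^{-1}\sum_{t\le n}\Phi(x_t)\to\int\Phi\,d\mu_\theta$ in $P_{\theta_n}$-probability. The matrix $\Sigma(\theta)$ with entries
\[
\Sigma_{jk}=\Delta_j\Delta_k\int f(0\mid x)\,J_{jk}(F_\theta(x,0))\,\mu_\theta(dx)
\]
is finite and positive definite.
\end{proposition}
\noindent{\bf Proof.} See Appendix A.

\medskip
The matrix $\Sigma$ combines the frequency of returns near zero with the information that later returns carry about their effect.

\subsection{Identification}
Define the distance
\[
d(\theta,\tilde\theta)^2=|\tilde\vartheta-\vartheta|^2+\sum_j(\tilde\gamma_j^{-5/2}-\gamma_j^{-5/2})^2 .
\]
\begin{theorem}\label{global}
{\rm(i)} For every $\epsilon>0$ there are $c,C,n_0>0$ such that, for $n\ge n_0$ and all $\theta\in\Theta_0$,
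\[
P_\theta\big\{\ell_n(\tilde\theta)-\ell_n(\theta)\le C-c\,n\,d(\theta,\tilde\theta)^2\ \text{ for all }\tilde\theta\in\Theta\big\}\ge1-\epsilon .
\]
{\rm(ii)} There is a constant $C$ such that $E_\theta\{\ell_n(\theta)-\ell_n(\tilde\theta)\}\le Cn\,d(\theta,\tilde\theta)^2$ whenever $\theta,\tilde\theta\in\Theta$ differ only in their slopes.
\end{theorem}
\noindent{\bf Proof.} See Appendix B.

\section{Estimation}
\subsection{Rate of convergence}
Let $\hat\theta_n=(\hat\vartheta_n,\hat\tau_n)$ maximize $\ell_n$ over $\Theta$.

\begin{corollary}\label{rate}
Uniformly over $\theta\in\Theta_0$,
\[
\hat\vartheta_n-\vartheta=O_P(n^{-1/2}),\qquad \hat\gamma_{nj}^{-5/2}-\gamma_j^{-5/2}=O_P(n^{-1/2}).
\]
The second rate is optimal at every point. More precisely, there is $c_0>0$ such that, for large $n$, each $\theta\in\Theta_0$ has a neighbour in $\Theta_0$ at distance $2c_0/\sqrt n$ with the following property. Every estimator of $\gamma_j^{-5/2}$ errs by at least $c_0/\sqrt n$ with probability at least $1/4$ at one of the two points.
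\end{corollary}
\noindent{\bf Proof.} See Appendix B.

\medskip
Thus the relative error of $\hat\gamma_{nj}$ is $O_P\{(\gamma_j^5/n)^{1/2}\}$ as long as $\gamma_j=o(n^{1/5})$. To estimate a slope twice as large with the same relative accuracy takes $32$ times as many observations.

\subsection{The limit near the threshold model}
Consider true parameters $\theta_n=(\vartheta_n,\tau_n)\in\Theta_0$ with
\begin{equation}\label{local}
\vartheta_n\to\vartheta_0,\qquad n^{1/5}\tau_n\to h^0\in[0,\infty)^K .
\end{equation}
This includes the threshold model itself, with $h^0=0$. Let $I$ be the limiting Fisher information per observation for $\vartheta$ in the threshold model at $\vartheta_0$. It is shown in Appendix C to exist and to be positive definite.

Let $X\sim N(0,I^{-1})$. Independently, let $B$ be a $K$-dimensional two-sided Brownian motion with covariance matrix $\Sigma=\Sigma(\vartheta_0,0)$. For $h\in[0,\infty)^K$ put
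\[
M(h)=\sum_j\int(\psi_{h_j}-\psi_{h_j^0})\,dB_j-\frac12\sum_{j,k}\Sigma_{jk}\int(\psi_{h_j}-\psi_{h_j^0})(\psi_{h_k}-\psi_{h_k^0})\,dy .
\]
This is the log-likelihood ratio for observing the $K$ curves $\psi_{h_j}$ in correlated white noise.

\begin{theorem}\label{limit}
Assume {\rm(\ref{local})}. Under $P_{\theta_n}$ the following hold.
\begin{itemize}
\item[(i)] In the topology of locally uniform convergence in $(u,h)$,
\[
\ell_n(\vartheta_n+n^{-1/2}u,\ n^{-1/5}h)-\ell_n(\theta_n)\Rightarrow u^\top IX-\tfrac12u^\top Iu+M(h).
\]
\item[(ii)] Almost surely $M$ has a unique maximizer $\hat h$, all coordinates of $\hat h$ are positive, and
\[
\big(\sqrt n(\hat\vartheta_n-\vartheta_n),\ n^{1/5}\hat\tau_n\big)\Rightarrow(X,\hat h).
\]
\item[(iii)] Let the prior density $p(\vartheta,\tau)$ be continuous on $\Theta$ and positive at $(\vartheta_0,0)$. The posterior density of $(\sqrt n(\vartheta-\vartheta_n),n^{1/5}\tau)$ converges in distribution, as an element of $L^1$, to the product of the $N(X,I^{-1})$ density and $e^{M}/\int e^{M}dh$.
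\end{itemize}
\end{theorem}
\noindent{\bf Proof.} See Appendices C and D.

\medskip
The estimator of $\vartheta$ has the same limit as if the slopes were known. The fitted slopes satisfy $n^{-1/5}\hat\gamma_{nj}\Rightarrow1/\hat h_j\in(0,\infty)$, \emph{even when all true slopes are infinite}. The posterior also settles on slopes of order $n^{1/5}$. Part (iii) covers priors with the Cauchy tail $(1+\gamma^2)^{-1}$. A uniform prior on a bounded interval of slopes, as in \cite{ara}, excludes the threshold model from the start.

\section{Testing sudden against smooth transition}
The likelihood ratio statistic for a given vector $\tau$ is
\[
LR_n(\tau)=2\Big\{\ell_n(\hat\theta_n)-\max_{\vartheta\in V}\ell_n(\vartheta,\tau)\Big\}.
\]
\begin{theorem}\label{lr}
{\rm(i)} Under {\rm(\ref{local})}, $LR_n(0)\Rightarrow2\{M(\hat h)-M(0)\}$, which is positive almost surely. If $K=1$ and $h^0=0$, the limit has the law of
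\begin{equation}\label{pivot}
\sup_{h\ge0}\Big\{2\int\psi_h\,dB_0-c_*h^5\Big\},
\end{equation}
where $B_0$ is a standard Brownian motion. The same parameter-free law holds for every $K$, with $h^0=0$, if the model is fitted with a common slope.

{\rm(ii)} If $\theta_n\in\Theta_0$ and $n^{1/5}\min_j\tau_{nj}\to\infty$, then $LR_n(\tau_n)\Rightarrow\chi^2_K$ under $P_{\theta_n}$.
\end{theorem}
\noindent{\bf Proof.} See Appendix D.

\medskip
The limit in (i) lacks the atom at zero that a regular boundary problem would give. The reason is geometric. As $h\to0$ the direction $\psi_h/\|\psi_h\|_{L^2}$ keeps turning, so the model spirals into the threshold model. It has no tangent cone there, and the theory of Chernoff \cite{chernoff} does not apply.

One procedure covers both cases of Theorem \ref{lr} and all mixed cases. Fix $0<\beta<1/2$. Let $q_n(\vartheta,\tau)$ be the $(1-\beta)$-quantile of $LR_n(\tau)$ under $P_{(\vartheta,\tau)}$, which can be found by simulation. Define
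\[
\mathcal S_n=\{\tau\in[0,\tau^*]^K:\ LR_n(\tau)\le q_n(\hat\vartheta_n,\tau)\}.
\]
\begin{theorem}\label{conf}
\begin{itemize}
\item[(i)] $\sup_{\theta\in\Theta_0}|P_\theta(\tau\in\mathcal S_n)-(1-\beta)|\to0$.
\item[(ii)] Uniformly over $\Theta_0$, $\sup_{\tilde\tau\in\mathcal S_n}\max_j|\tilde\gamma_j^{-5/2}-\gamma_j^{-5/2}|=O_P(n^{-1/2})$.
\item[(iii)] The test that rejects the threshold model when $0\notin\mathcal S_n$ has asymptotic level $\beta$. Its power at $\theta_n\in\Theta_0$ tends to one if $n^{-1/5}\min_j\gamma_{nj}\to0$. If this condition fails, no test of $(\vartheta_n,0)$ against $\theta_n$ has both error probabilities tending to zero. If $n^{-1/5}\min_j\gamma_{nj}\to\infty$, power minus size tends to zero for every such test.
\end{itemize}
\end{theorem}
\noindent{\bf Proof.} See Appendix D.

\section{Forecasting}
We score a one-step density forecast by its logarithm at the realized return. The average expected gain of the true model over the best threshold model is
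\[
\mathcal G_n(\theta)=\inf_{\tilde\vartheta\in V}\ n^{-1}E_\theta\{\ell_n(\theta)-\ell_n(\tilde\vartheta,0)\}.
\]
For Bayesian forecasts, let $p$ be as in Theorem \ref{limit}. Let $p_0$ be a continuous prior density on $V$ for the threshold model, positive at $\vartheta_0$. The logarithm of the Bayes factor
\[
BF_n=\int e^{\ell_n(\theta)}p(\theta)\,d\theta\Big/\int e^{\ell_n(\vartheta,0)}p_0(\vartheta)\,d\vartheta
\]
is the difference between the cumulative scores of the two Bayesian forecasters.

\begin{theorem}\label{fore}
{\rm(i)} There are $c,C,n_0>0$ such that, for $n\ge n_0$ and $\theta\in\Theta_0$,
\[
c\sum_j\gamma_j^{-5}\le\mathcal G_n(\theta)\le C\sum_j\gamma_j^{-5}.
\]
{\rm(ii)} Under {\rm(\ref{local})},
\[
n^{K/5}BF_n\Rightarrow\frac{p(\vartheta_0,0)}{p_0(\vartheta_0)}\int_{[0,\infty)^K}e^{M(h)-M(0)}\,dh .
\]
\end{theorem}
\noindent{\bf Proof.} See Appendix B for (i) and Appendix D for (ii).

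\medskip
When the transition is sudden, allowing for smoothness therefore costs $\frac K5\log n+O_P(1)$ in cumulative score. The usual count of $K$ additional parameters would suggest $\frac K2\log n$.

\section{Conclusion}
The quantity $n\gamma^{-5}$ decides whether a smooth asymmetry can be distinguished from a sudden one. It governs the accuracy of the fitted slope, the power of tests and the gain in forecasting. A finite estimate or a concentrated posterior does not establish smoothness, because the threshold model produces both. The set $\mathcal S_n$ gives an asymptotically valid answer.

The results are asymptotic, and we have not examined their accuracy in finite samples. We assumed Gaussian innovations, a known initial state, slopes bounded away from zero and a transition centred at zero. A nonzero centre gives the limiting news impact curve a jump, and would need a separate analysis.

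\appendix
\section{Preliminary bounds and proof of Proposition \ref{stab}}
The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They may depend on the order of a moment, but not on $n$, $t$ or the parameters. We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable. The symbols $\|\cdot\|_{L^m}$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure.

\begin{lemma}\label{psi}
Let $\Psi=\psi_{\tilde\tau}-\psi_\tau$, $\sigma=\max(\tau,\tilde\tau)>0$ and $\delta=|\tilde\tau^{5/2}-\tau^{5/2}|$. Then
\[
|\Psi(y)|\le C\delta\sigma^{-1/2}e^{-|y|/(2\sigma)}\le C\delta^{4/5},\qquad c\delta\le\|\Psi\|_{L^2}\le C\delta .
\]
\end{lemma}
\begin{proof}
We have $\partial_\tau\psi_\tau(y)=\tau(y/\tau)^3w'(y/\tau)$ and $|u^3w'(u)|\le Ce^{-|u|/2}$. Hence $|\Psi(y)|\le C|\tilde\tau^2-\tau^2|e^{-|y|/(2\sigma)}$. Let $r=\min(\tau,\tilde\tau)/\sigma$. The upper bounds follow from $\sigma^2(1-r^2)\le\sigma^2(1-r^{5/2})=\delta\sigma^{-1/2}$ and $\sigma\ge\delta^{2/5}$. By scaling, $\|\Psi\|_{L^2}=\sigma^{5/2}\|\psi_1-\psi_r\|_{L^2}$. The formula for the derivative gives $\psi_1-\psi_r\ge c(1-r)$ on $[1,2]$, and hence the lower bound.
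\end{proof}

Let $\bar\Theta=\operatorname{conv}(V)\times[0,\bar\tau]^K$. There are positive constants, with $\bar b<1$, such that on $\bar\Theta$
\begin{equation}\label{adm}
\underline a\le a_{0j}\le\bar a,\quad \underline ay^2\le g_j(y)\le\bar ay^2,\quad \underline b\le b_j\le\bar b,\quad p_{jk}\ge\underline p .
\end{equation}
After decreasing $\underline a$ and $\underline p$, all states lie in $\mathcal X=\{(H,\alpha):H_j\ge\underline a,\ \alpha_j\ge\underline p,\ \sum_j\alpha_j=1\}$. In particular the conditional density of $y_t$ is bounded.

The \emph{segment} from $\theta$ to $\tilde\theta$ in $\bar\Theta$ is the family of models $P_v$, $0\le v\le1$, obtained by interpolating $(a_{0j},b_j,g_j,P)$ linearly. These models satisfy (\ref{adm}). A dot denotes differentiation in $v$ with the observations held fixed. With $d=d(\theta,\tilde\theta)$,
\begin{equation}\label{gdot}
\dot g_j=r_j+\Delta_j\Psi_j,\qquad \Psi_j=\psi_{\tilde\tau_j}-\psi_{\tau_j},\qquad |r_j(y)|\le Cdy^2,
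\end{equation}
where $r_j$ is the change in $g_j$ from $(\vartheta,\tilde\tau)$ to $(\tilde\vartheta,\tilde\tau)$.

\begin{lemma}\label{der}
Let $m\ge1$. The following bounds are uniform in $t$ and in the initial state $x\in\mathcal X$.
\begin{itemize}
\item[(a)] Along a segment, $\|\dot l_t\|_m\le Cd^{4/5}$ and $\|\ddot l_t\|_m\le Cd^{8/5}$ under $P_v$.
\item[(b)] Under $P_{\theta,x}$, the gradient of $l_t$ with respect to the initial values $(\log H,\alpha)$ has $L^m$ norm at most $C\rho^t$.
\end{itemize}
\end{lemma}
\begin{proof}
For $i\le t$ put $\Pi_j(i,t)=b_j^{t-i}H_{j,i}/H_{j,t}$. This is the product of the ratios $b_jH_{j,r}/H_{j,r+1}\le1$ over $i\le r<t$. On $\{Z_r=j,|\varepsilon_r|\ge1\}$ the ratio is at most $\bar b/(\bar b+\underline a)$, and this event has conditional probability at least $c$ given the past. Hence
\begin{equation}\label{Pi}
\|\Pi_j(i,t)\|_m\le C\rho^{t-i}.
\end{equation}
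In (a) we have
\[
\dot H_{j,t+1}=b_j\dot H_{j,t}+\{\dot a_{0j}+\dot g_j(y_t)+\dot b_jH_{j,t}\},\qquad \ddot H_{j,t+1}=b_j\ddot H_{j,t}+2\dot b_j\dot H_{j,t}.
\]
By Lemma \ref{psi}, the term in braces is bounded by $Cd^{4/5}H_{j,t+1}$. Iterating,
\[
\frac{|\dot H_{j,t}|}{H_{j,t}}\le Cd^{4/5}\sum_{i\le t}\Pi_j(i,t),\qquad
\frac{|\ddot H_{j,t}|}{H_{j,t}}\le Cd^{4/5}\sum_{i<t}\Pi_j(i+1,t)\frac{|\dot H_{j,i}|}{H_{j,i}}.
\]
Let $D_{j,t}=\log\phi(y_t;H_{j,t})$. Since $y_t^2/H_{Z_t,t}=\varepsilon_t^2$, H\"older's inequality gives $\|\dot D_{Z_t,t}\|_m\le Cd^{4/5}$ and $\|\ddot D_{Z_t,t}\|_m\le Cd^{8/5}$. In (b), let the dot denote a unit directional derivative in the initial values. Then $|\dot H_{j,t}|/H_{j,t}\le\Pi_j(1,t)$, so $\|\dot D_{Z_t,t}\|_m\le C\rho^t$.

Now put $q_{j,t}=\log\alpha_j^{(t)}$. Then
\begin{equation}\label{lse}
l_t=\log\sum_je^{q_{j,t}+D_{j,t}},\qquad q_{k,t+1}+l_t=\log\sum_je^{q_{j,t}+D_{j,t}+\log p_{jk}}.
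\end{equation}
The first derivative of a log-sum is the weighted mean of the derivatives of the exponents. Its second derivative is the mean of their second derivatives plus the variance of their first derivatives. The weights in the first sum are $\pi_j=P(Z_t=j\mid\I_t)$. In the second they are $\pi_jp_{jk}/\alpha_k^{(t+1)}\in[\underline p\,\pi_j,\ \pi_j/\underline p]$. Writing $\osc$ for the maximum minus the minimum over regimes, we obtain
\begin{align*}
\osc\dot q_{t+1}&\le(1-\underline p)\osc\dot q_t+C\,E\big[|\dot D_{Z_t,t}|\,\big|\,\I_t\big]+C|\dot P|,\\
\osc\ddot q_{t+1}&\le(1-\underline p)\osc\ddot q_t+C\,E\big[|\ddot D_{Z_t,t}|+\dot D_{Z_t,t}^2\,\big|\,\I_t\big]+C\max_j\dot q_{j,t}^2+C|\dot P|^2 .
\end{align*}
Differentiating $\sum_je^{q_j}=1$ gives $\max_j|\dot q_j|\le\osc\dot q$ and $\max_j|\ddot q_j|\le\osc\ddot q+\max_j\dot q_j^2$. Take $L^m$ norms, use the conditional Jensen inequality and iterate. This gives the asserted bounds for $\dot q$ and $\ddot q$. The first identity in (\ref{lse}) transfers them to $l_t$.
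\end{proof}

\begin{lemma}\label{mom}
There is $\kappa\in(0,1)$ such that $\sup_tE_{\theta,x}(|H_t|^\kappa+|y_t|^{2\kappa})\le C(1+|H|^\kappa)$ for all $\theta\in\Theta_0$ and $x=(H,\alpha)\in\mathcal X$.
\end{lemma}
\begin{proof}
Fix $\vartheta\in V_0$. By the subadditive ergodic theorem, $k^{-1}\log\|A_k\cdots A_1\|\to\lambda(\vartheta)$ in $L^1$. So for some $k$ this variable has negative conditional mean given $Z_1=j$, for every $j$. Hence $\max_jE[\|A_k\cdots A_1\|^\kappa\mid Z_1=j]<1$ for small $\kappa$. The inequality persists in a neighbourhood of $\vartheta$, which also shows that $\{\lambda<0\}$ is open. By compactness and the Markov property, $E\|A_t\cdots A_i\|^\kappa\le C\rho^{t-i}$ on $V_0$. Finally, (\ref{split}) gives $H_{t+1}\le A_tH_t+C\mathbf 1$ componentwise. Iterate and use the subadditivity of $u\mapsto u^\kappa$.
\end{proof}

Define $U_1=1$ and $U_{t+1}=\bar bU_t+y_t^2$. Solving (\ref{model}) shows that
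\begin{equation}\label{quiet}
|H_{j,t}(\theta)-\omega_j(\theta)|\le C_0U_t\qquad\text{simultaneously for all }\theta\in\Theta .
\end{equation}
Choose $\eta>0$ such that $9C_0\eta\le\omega_{j+1}-\omega_j$ on $V$ for all $j<K$. Let $N_n$ count the times $t\in\{1,4,7,\dots\}$ with $t\le n-2$ and $U_t\le\eta$.

\begin{lemma}\label{count}
For each $\epsilon>0$ there is $c_\epsilon>0$ such that $\inf_{\theta\in\Theta_0}P_\theta(N_n\ge c_\epsilon n)\ge1-\epsilon$ for large $n$.
\end{lemma}
\begin{proof}
Lemma \ref{mom} gives $EU_t^\kappa\le C$. Hence there is $R$ such that, with probability at least $1-\epsilon/2$, at least half of the times $1,4,7,\dots$ up to $n-2$ have $U_t\le R$. Take $L$ with $\bar b^{3L}R\le\eta/2$. If $U_t\le R$ and $y_t^2,\dots,y_{t+3L-1}^2\le\eta(1-\bar b)/2$, then $U_{t+3L}\le\eta$. Along such a path the variances are bounded, by (\ref{quiet}). So $P(U_{t+3L}\le\eta\mid\I_{t-1})\ge c$ on $\{U_t\le R\}$. The variables $1_{\{U_{t+3L}\le\eta\}}-P(U_{t+3L}\le\eta\mid\I_{t-1})$ are bounded, centred, and uncorrelated at lags of $3L$ or more. Their sum is therefore $O_P(\sqrt n)$, uniformly in $\theta$.
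\end{proof}

We use two further elementary facts. First, the Kullback--Leibler divergence satisfies
\begin{equation}\label{kl}
\mathrm{KL}\big(N(0,H)\,\|\,N(0,\tilde H)\big)\le(H-\tilde H)^2/(2\underline a^2),\qquad H,\tilde H\ge\underline a .
\end{equation}
Second, for distinct $H_j$ the $2K$ functions $\phi(\cdot\,;H_j)$ and $\partial_H\phi(\cdot\,;H_j)$ are linearly independent, as their Fourier transforms show.

\begin{proof}[Proof of Proposition \ref{stab}]
The transition kernel $Q_\theta$ of $\{x_t\}$ maps a bounded continuous $\Phi$ to a function that is jointly continuous in $(\theta,x)$. Together with Lemma \ref{mom}, this gives an invariant law.

For uniqueness, run the recursion from two states $x,\tilde x$ on the same observations. Then $|H_t-\tilde H_t|\le\bar b^{t-1}|H-\tilde H|$. By (\ref{kl}), the laws of $(Z_t,y_t)_{t\ge1}$ under $P_{\theta,x}$ and $P_{\theta,\tilde x}$ have finite divergence in both directions. They are therefore equivalent. The contraction in (\ref{lse}) gives
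\[
\osc(q_{t+1}-\tilde q_{t+1})\le(1-\underline p)\osc(q_t-\tilde q_t)+C(1+y_t^2)\bar b^{t-1}|H-\tilde H| .
\]
By Lemma \ref{mom} the last term tends to zero almost surely, so $x_t-\tilde x_t\to0$. Take $x$ and $\tilde x$ typical for two ergodic invariant laws. The ergodic theorem shows that these laws give the same integral to each bounded Lipschitz function. Hence the invariant law is unique.

Under $P_{\theta_n}$ the empirical measures of $x_1,\dots,x_n$ are tight, by Lemma \ref{mom}. The martingale average $n^{-1}\sum_t\{\Phi(x_{t+1})-Q_{\theta_n}\Phi(x_t)\}$ tends to zero in $L^2$. Thus every limit point is invariant for $Q_\theta$ and equals $\mu_\theta$. By tightness, the law of large numbers also holds for uniformly bounded $\Phi_n$ converging to $\Phi$ locally uniformly.

The matrix $J$ is bounded by Lemma \ref{der}(b). By Lemma \ref{count} and (\ref{quiet}), the closed set $\{x:\max_j|H_j-\omega_j|\le C_0\eta\}$ has positive $\mu_\theta$-measure. The map $F_\theta(\cdot,0)$ sends this set into itself, and on it the $H_j$ are distinct. There the first term of the series $J$ is positive definite. Since all $\Delta_j\neq0$, so is $\Sigma$.
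\end{proof}

\section{Proofs of Theorem \ref{global}, Corollary \ref{rate} and Theorem \ref{fore}(i)}
\begin{lemma}\label{hell}
For all $\theta,\tilde\theta\in\Theta$,
\[
E_\theta\exp\big\{\tfrac12(\ell_n(\tilde\theta)-\ell_n(\theta))+c\,d(\theta,\tilde\theta)^2N_n\big\}\le1 .
\]
\end{lemma}
\begin{proof}
Suppose $U_t\le\eta$. Let $\mathcal D$ be the $L^2$ distance between the square roots of the two conditional densities of $(y_t,y_{t+1},y_{t+2})$ given $\I_{t-1}$. Their Hellinger affinity is $1-\mathcal D^2/2$, and the affinity of any other block is at most one. By successive conditioning, it is enough to prove $d(\theta,\tilde\theta)\le C\mathcal D$.

\emph{The states.} Let $r=\sqrt\eta$ and restrict $(y_t,y_{t+1})$ to $[-r,r]^2$. Then $U_t,U_{t+1},U_{t+2}\le3\eta$. By (\ref{quiet}), the states $x_{t+i}$ and $\tilde x_{t+i}$ of the two models, $i=0,1,2$, lie in a fixed compact set $\mathcal C$ on which $H_1<\dots<H_K$. On $\mathcal C$ the smooth map $x\mapsto f(\cdot\mid x)\in L^2$ is injective and has an injective derivative, by the linear independence noted above. Compactness and the boundedness of $f$ give
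\[
|\tilde x-x|\le C\big\|\sqrt{f(\cdot\mid\tilde x)}-\sqrt{f(\cdot\mid x)}\big\|_{L^2},\qquad x,\tilde x\in\mathcal C .
\]
Hellinger distances of marginals are at most $\mathcal D$. By the triangle inequality, the root mean square Hellinger distance of the successive conditionals is at most $2\mathcal D$. Also $f\ge c$ on $[-r,r]\times\mathcal C$. Hence, with $\|\cdot\|$ the norm of $L^2([-r,r]^2)$,
\begin{equation}\label{states}
\|\tilde x_{t+i}-x_{t+i}\|\le C\mathcal D,\qquad i=0,1,2.
\end{equation}

\emph{The transition matrix.} By (\ref{filter}) and (\ref{states}), $\|(\tilde P-P)^\top\pi(x_t,\cdot)\|\le C\mathcal D$. The functions $\pi_j(x,\cdot)$ are linearly independent on $[-r,r]$, and their Gram matrix is continuous in $x\in\mathcal C$. So $|\tilde P-P|\le C\mathcal D$.

\emph{The GARCH coefficients.} Put $k_j(y)=\tilde a_{0j}-a_{0j}+\tilde g_j(y)-g_j(y)$. By (\ref{model}) and (\ref{states}),
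\[
\|k_j(y_{t+1})+(\tilde b_j-b_j)H_{j,t+1}\|\le C\mathcal D .
\]
Here $H_{j,t+1}$ is $g_j(y_t)$ plus a constant, and $g_j$ is at distance at least $c$ from the constants in $L^2[-r,r]$. Subtracting the average over $y_t$ gives $|\tilde b_j-b_j|\le C\mathcal D$, and then $\|k_j\|\le C\mathcal D$. The even part of $g_j$ is $(a_{1j}+a_{2j})y^2/2$. So the differences in $a_{0j}$ and in $a_{1j}+a_{2j}$ are at most $C\mathcal D$.

\emph{The asymmetry and the slope.} For $y>0$ the odd part of $g_j$ is $-\Delta_jT_{\tau_j}$, where
\[
T_\tau(y)=\tfrac12y^2-\psi_\tau(y)=\tfrac12y^2\tanh(y/(2\tau)),\qquad T_0(y)=\tfrac12y^2 .
\]
Dropping the index $j$, it remains to show that
\begin{equation}\label{odd}
\|\tilde\Delta T_{\tilde\tau}-\Delta T_\tau\|_{L^2(0,r)}\ge c(|\tilde\Delta-\Delta|+|\tilde s-s|).
\end{equation}
If not, there are convergent sequences of parameters along which the ratio of the left side to $|\tilde\Delta-\Delta|+|\tilde s-s|$ tends to zero. The two limiting functions agree on $(0,r)$, and by analyticity on $(0,\infty)$. Letting $y\to\infty$ shows that they have the same $\Delta_0\ne0$, and hence the same $\tau_0$.

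If $\tau_0>0$, a nontrivial linear combination of $T_{\tau_0}$ and $\partial_\tau\psi_{\tau_0}$ must vanish on $(0,r)$, and so on $(0,\infty)$. This is impossible, since the first function is unbounded and the second is bounded and nonzero.

If $\tau_0=0$, write $\tilde\Delta T_{\tilde\tau}-\Delta T_\tau=(\tilde\Delta-\Delta)T_{\tilde\tau}-\Delta\Psi$. The function $\Psi$ is odd, so Lemma \ref{psi} gives $\|\Psi\|_{L^2(0,r)}\ge c|\tilde s-s|$ eventually, and $\|\Psi\|_{L^1}=o(|\tilde s-s|)$. On $(0,r)$ the function $T_{\tilde\tau}$ is bounded and has norm at least $c$. The two terms are thus asymptotically orthogonal, which is again a contradiction. This proves (\ref{odd}).
\end{proof}

\begin{lemma}\label{modul}
Let $m\ge2$, and let $\theta',\theta''\in\bar\Theta$ satisfy $\delta=\sqrt n\,d(\theta',\theta'')\le R$. Along the segment between them, $\|\dot\ell_n\|_m\le C_R\delta^{4/5}$ under $P_v$. Consequently, under any $P_\theta$, the process $Y(\cdot)=\exp\{(\ell_n(\cdot)-\ell_n(\theta))/m\}$ satisfies
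\[
\|Y(\theta')-Y(\theta'')\|_m\le C_R\delta^{4/5}.
\]
\end{lemma}
\begin{proof}
The score $\dot\ell_n$ is the conditional expectation, given $\I_n$, of the martingale
\[
\sum_t\tfrac12(\varepsilon_t^2-1)\frac{\dot H_{Z_t,t}}{H_{Z_t,t}}+\sum_t\frac{\dot p_{Z_{t-1}Z_t}}{p_{Z_{t-1}Z_t}} .
\]
It suffices to bound this martingale. We split $\dot H$ according to (\ref{gdot}) and use the Burkholder--Rosenthal inequality \cite[Theorem 2.11]{hh}.

The part not involving the $\Psi_j$ has increments of $L^m$ norm at most $C\delta/\sqrt n$, by (\ref{Pi}). It contributes at most $C\delta$. In the other part, $|\dot H_{j,t}|/H_{j,t}\le C\sum_{i<t}\bar b^{t-i}|\Psi_j(y_i)|$. So the squared $L^m$ norm of that part is at most $C\sum_j\|\sum_t\Psi_j(y_t)^2\|_{m/2}$. The conditional density of $y_t$ is bounded. A second use of the same inequality, followed by Lemma \ref{psi}, gives
\[
\Big\|\sum_t\Psi_j(y_t)^2\Big\|_{m/2}\le C\big(n\|\Psi_j\|_{L^2}^2+\|\Psi_j\|_{L^\infty}^2\big)\le C(\delta^2+\delta^{8/5}).
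\]
For the last assertion, note that $\dot Y=Y\dot\ell_n/m$ and that $Y^m$ is the density of $P_v$ with respect to $P_\theta$ on $\I_n$. Integrate over $v$ using Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
(i) Use the coordinates $z=\sqrt n(\tilde\vartheta-\vartheta,\tilde s-s)$, of dimension $q$, and take $m\ge2$ with $4m/5>q$. The set $\bar\Theta$ is convex in these coordinates. Extend $Y$ to $\mathbb R^q$ by nearest point projection. By Lemma \ref{modul} and Kolmogorov's continuity theorem, there is $\nu>0$ such that on each unit cube the modulus of continuity of $Y$ at scale $r\le1$ has expectation at most $Cr^\nu$.

Let $\mathcal E=\{N_n\ge c_\epsilon n\}$. For $z$ corresponding to a point of $\Theta$, Lemma \ref{hell} and Jensen's inequality give $E[Y(z)1_{\mathcal E}]\le e^{-c|z|^2}$. Let $Q$ be the part of $\Theta$ in a unit lattice cube at distance $R_Q$ from the origin. An $r$-net of $Q$ gives
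\[
E\Big[1_{\mathcal E}\sup_QY\Big]\le Cr^{-q}e^{-cR_Q^2}+Cr^\nu .
\]
With $r=e^{-cR_Q^2/(q+\nu)}$ this is at most $Ce^{-c'R_Q^2}$. Summing over the cubes yields $E[1_{\mathcal E}\sup_\Theta e^{c''|z|^2}Y(z)]\le C$ for some $c''>0$. Markov's inequality and Lemma \ref{count} complete the proof.

(ii) The divergence is at most that between the laws of $(Z_t,y_t)_{t\le n}$. Here $\tilde H_{j,t}-H_{j,t}=\Delta_j\sum_{i<t}b_j^{t-1-i}\Psi_j(y_i)$, whose second moment is at most $C\|\Psi_j\|_{L^2}^2$. Apply (\ref{kl}) and Lemma \ref{psi}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rate}]
The upper bound follows from Theorem \ref{global}(i), since $\ell_n(\hat\theta_n)\ge\ell_n(\theta)$. For the lower bound, move $s_j$ by $2c_0/\sqrt n$ within $\Theta_0$. For small $c_0$, Theorem \ref{global}(ii) and Pinsker's inequality bound the total variation distance by $1/2$. The two error probabilities then sum to at least $1/2$.
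\end{proof}

\begin{proof}[Proof of Theorem \ref{fore}(i)]
For the upper bound take $\tilde\vartheta=\vartheta$ in Theorem \ref{global}(ii). Jensen's inequality applied to Lemma \ref{hell} gives $E_\theta\{\ell_n(\theta)-\ell_n(\tilde\theta)\}\ge2c\,d(\theta,\tilde\theta)^2E_\theta N_n$. By Lemma \ref{count}, $E_\theta N_n\ge cn$ for large $n$. If $\tilde\tau=0$, then $d(\theta,\tilde\theta)^2\ge\sum_j\gamma_j^{-5}$.
\end{proof}

\section{Convergence of the likelihood process}
In this appendix $\theta_n\to\theta_0=(\vartheta_0,\tau_0)$ in $\Theta_0$, and probabilities are under $P_{\theta_n}$. For $\tilde\theta_n\in\Theta$ with $d(\theta_n,\tilde\theta_n)=O(n^{-1/2})$, let $\xi_t$ be the value of $\dot l_t$ at $v=0$ on the segment from $\theta_n$ to $\tilde\theta_n$. The $\xi_t$ are martingale differences.

\begin{lemma}\label{quad}
$\ell_n(\tilde\theta_n)-\ell_n(\theta_n)=\sum_t\xi_t-\frac12\sum_t\xi_t^2+o_P(1)$.
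\end{lemma}
\begin{proof}
Let $\Lambda(v)$ be the log-likelihood ratio of $P_v$ to $P_0$. Put $S(v)=\sum_t\dot l_t^2$ and $K(v)=\sum_t(\ddot l_t+\dot l_t^2)$, so that $\ddot\Lambda=K-S$. The summands of $K(v)$ equal $\ddot f/f$ and are martingale differences under $P_v$. Lemma \ref{der}(a), with $d^{4/5}=O(n^{-2/5})$, gives
\[
E_v|K(v)|\le Cn^{1/2}n^{-4/5},\qquad E_v|\dot S(v)|\le Cn\cdot n^{-6/5}.
\]
By a change of measure, $R_n=\int_0^1e^{\Lambda}(|K|+|\dot S|)\,dv$ has expectation $o(1)$ under $P_0$. Taylor's formula gives
\[
|\Lambda(v)-v\dot\Lambda(0)+\tfrac12v^2S(0)|\le\int_0^v(|K|+|\dot S|)\le R_n\exp\{-\min_{[0,v]}\Lambda\}.
\]
Let $A=|\dot\Lambda(0)|+S(0)+1$. By Lemma \ref{modul}, $E_0S(0)=E_0\dot\Lambda(0)^2\le C$, so $A=O_P(1)$. If $e^AR_n<1$, then $\Lambda$ never reaches $-A$, because the display would fail at the first such $v$. The remainder at $v=1$ is then at most $e^AR_n=o_P(1)$.
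\end{proof}

Let $\mathcal J=\{j:\tau_{0j}=0\}$. We call $\vartheta$ and the $s_j$ with $j\notin\mathcal J$ the \emph{regular} coordinates.

\begin{lemma}\label{cov}
Let $\tilde\theta_n$ and $\tilde\theta_n'$ be two sequences as above. Suppose that their regular coordinates, centred at those of $\theta_n$ and multiplied by $\sqrt n$, converge to $\bar u$ and $\bar u'$. Then $\sum_tE\xi_t^4\to0$ and
\begin{equation}\label{covf}
\sum_t\xi_t\xi_t'=\bar u^\top\bar I\bar u'+n\sum_{j,k\in\mathcal J}\Sigma_{jk}(\theta_0)\langle\Psi_j,\Psi_k'\rangle+o_P(1).
\end{equation}
The matrix $\bar I$ is positive definite and depends only on $\theta_0$. If $\tau_0=0$, then $\bar I=I$.
\end{lemma}
\begin{proof}
\emph{Decomposition.} Write the state in the coordinates $(\log H,\alpha)$. Let $G_{i,t}$ be the gradient of $l_t$ with respect to $x_{i+1}$. Let $R_i$ be the derivative in $v$, at $v=0$, of the update map at the fixed point $(x_i,y_i)$. The chain rule gives $\xi_t=\sum_{i<t}G_{i,t}\cdot R_i$. By Lemma \ref{der}(b) and the Markov property,
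\[
E[|G_{i,t}|^m\mid\I_i]\le C\rho^{m(t-i)} .
\]
Split $R_i=R_i^0+R_i^1$. The vector $R_i^1$ has entry $\Delta_j\Psi_j(y_i)/H_{j,i+1}$ in the coordinate $\log H_j$ for $j\in\mathcal J$, and zeros elsewhere. Then $|R_i^0|\le Cn^{-1/2}$. As a function of $(x_i,y_i)$, $\sqrt nR_i^0$ converges locally uniformly to a continuous function that is linear in $\bar u$. For $j\in\mathcal J$ the number $\sigma$ in Lemma \ref{psi} tends to zero. That lemma gives the deterministic bounds
\[
|R_i^1|\le Cn^{-2/5},\quad E[|R_i^1|^2\mid\I_{i-1}]\le C/n,\quad E[|R_i^1|^{3/2}\mid\I_{i-1}]^{2/3}=o(n^{-1/2}).
\]
Consequently
\begin{equation}\label{two}
\|G_{i,t}\cdot R_i\|_2\le C\rho^{t-i}n^{-1/2},\qquad \|G_{i,t}\cdot R_i\|_4\le C\rho^{t-i}n^{-9/20},
\end{equation}
and the same bounds hold for $R_i^0$ and $R_i^1$ separately. In particular $\sum_tE\xi_t^4=O(n^{-4/5})$.

\emph{Cross terms.} Expand $\xi_t\xi_t'$ as a sum over $i,i'<t$. Apply H\"older's inequality with exponent $6$ for each gradient and $3/2$ for the product of the $R$'s. A term containing one $R^0$ and one $R^1$ has $L^1$ norm $\rho^{2t-i-i'}o(1/n)$. By successive conditioning, so does a term containing two $R^1$'s at different times. These terms sum to $o_P(1)$. There remain the terms with two $R^0$'s and those with two $R^1$'s at the same time. By (\ref{two}), restricting them to lags at most $L$ changes the total by $O(\rho^L)$ in $L^1$, uniformly in $n$.

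\emph{Main terms.} Group the first kind by $t$ and the second by $i$. Each group has second moment $O(n^{-9/5})$ and involves at most $L+1$ new observations. Replace it by its conditional expectation, given $\I_{t-L-1}$ or $\I_{i-1}$ respectively. The total error has variance $O(n^{-4/5})$ for fixed $L$. Groups at the ends of the sample contribute $O(1/n)$ in $L^1$.

For the first kind the conditional expectation is $n^{-1}\Phi_n(x_{t-L})$, with $\Phi_n$ uniformly bounded. On each of the finitely many regime paths, the observations are continuous functions of the parameter, the initial state and the innovations. Lemma \ref{der}(b) gives uniform integrability. So $\Phi_n$ converges locally uniformly to a continuous function, bilinear in $(\bar u,\bar u')$. By Proposition \ref{stab} the sum converges to $\bar u^\top\bar I^L\bar u'$ for some matrix $\bar I^L$. The truncation bound shows that $\bar I^L$ has a limit $\bar I$ as $L\to\infty$.

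For the second kind the conditional expectation is
\[
\sum_{j,k\in\mathcal J}\Delta_j\Delta_k\int\Psi_j(y)\Psi_k'(y)\,J^L_{jk}(F_{\theta_n}(x_i,y))\,f(y\mid x_i)\,dy .
\]
Here $J^L$ is the sum of the first $L$ terms of $J$. It is bounded, and jointly continuous in $(\theta,x)$ by the argument just given. By Lemma \ref{psi}, $n\Psi_j\Psi_k'$ is bounded in $L^1$ and its mass outside any neighbourhood of zero vanishes. We may therefore set $y=0$ in the last two factors, with an error $o(1/n)$ locally uniformly in $x_i$. Apply Proposition \ref{stab} and let $L\to\infty$. This proves (\ref{covf}).

\emph{The matrix $\bar I$.} Take $\theta_n=\theta_0$ and perturb only the regular coordinates. If $\bar I\bar u=0$ with $\bar u\ne0$, then by Lemma \ref{quad} and the martingale central limit theorem the log-likelihood ratio tends to zero at every multiple of $\bar u$. This contradicts Theorem \ref{global}(i). For these perturbations $\sum_t\xi_t^2$ is bounded in $L^2$, so its mean converges too. Thus $\bar I$ is the limiting Fisher information per observation.
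\end{proof}

Pass to a subsequence along which each $\sqrt ns_{nj}$ converges in $[0,\infty]$. Give $\tilde\theta$ the coordinates $z=(u,\zeta)$, where $u=\sqrt n(\tilde\vartheta-\vartheta_n)$ and
\[
\zeta_j=\begin{cases}\sqrt n\,\tilde s_j\in[0,\infty)&\text{if }\lim\sqrt ns_{nj}<\infty,\\ \sqrt n(\tilde s_j-s_{nj})\in\mathbb R&\text{otherwise.}\end{cases}
\]
Each compact set of such $z$ eventually corresponds to points of $\Theta$. The coordinates of $\theta_n$ converge to a point $(0,\zeta^0)$. Put $\mathbb L_n(z)=\ell_n(\tilde\theta)-\ell_n(\theta_n)$.

\begin{lemma}\label{proc}
Along a further subsequence, $\mathbb L_n\Rightarrow\mathbb L=W-\frac12\Var W$ locally uniformly. Here $W$ is a continuous centred Gaussian process of the form $W(u,\zeta)=u^\top W_0+W(0,\zeta)$, with $W(0,\zeta^0)=0$ and
\begin{equation}\label{incr}
c|z-z'|^2\le\Var\{W(z)-W(z')\}\le C|z-z'|^2 .
\end{equation}
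The subsequence depends only on $\{\tau_n\}$, and the law of $W$ depends on $\{\vartheta_n\}$ only through $\vartheta_0$.
\end{lemma}
\begin{proof}
By Lemma \ref{psi}, the functions $n\langle\Psi_j,\Psi_k'\rangle$ of $(\zeta_j,\zeta_k')$ are locally bounded and locally Lipschitz, uniformly in $n$. They depend only on $\tau_n$. By the Arzel\`a--Ascoli theorem they converge along a subsequence. Lemmas \ref{quad} and \ref{cov} and the martingale central limit theorem \cite[Theorem 3.2]{hh} then give convergence of the finite-dimensional laws. The covariance of $W$ is the limit of the right side of (\ref{covf}).

Lemma \ref{psi} and the positive definiteness of $\bar I$ and $\Sigma$ give (\ref{incr}). In particular $W$ has a continuous version. By Lemma \ref{modul}, $e^{\mathbb L_n/m}$ is locally tight for large $m$. Its limit is strictly positive, so we may take logarithms.
\end{proof}

By (\ref{incr}) and Dudley's entropy bound, $E\sup_{|z|\le R}|W(z)|\le C(1+R)$. Hence $W(z)=o(|z|^2)$ and $\mathbb L(z)\to-\infty$ as $|z|\to\infty$, almost surely. Theorem \ref{global}(i) bounds $\mathbb L_n(z)$ by $C-c|z|^2$ with probability as close to one as desired. Therefore the maxima of $\mathbb L_n$ and the integrals of $e^{\mathbb L_n}$ used below can be restricted to large compact sets, where the continuous mapping theorem applies.

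\section{Proofs of the remaining theorems}
\begin{proof}[Proof of Theorem \ref{limit} and Theorem \ref{fore}(ii)]
Under (\ref{local}) we have $\mathcal J=\{1,\dots,K\}$ and $\zeta_j=h_j^{5/2}$. By scaling,
\[
n\langle\psi_{n^{-1/5}h},\psi_{n^{-1/5}h'}\rangle=\langle\psi_h,\psi_{h'}\rangle .
\]
So every subsequential limit in Lemma \ref{proc} is the process in Theorem \ref{limit}(i).

A continuous Gaussian process on a $\sigma$-compact metric space, whose increments have nonzero variance, almost surely has at most one maximizer \cite[Lemma 2.6]{kp}. By (\ref{incr}), $\hat h$ exists and is unique. The convergence in (ii) follows.

To see that $\hat h_j>0$, consider $r\mapsto e^{5r/2}\int\psi_{e^{-r}}\,dB_j$. By scaling, this Gaussian process is stationary, with positive variance. Its covariance tends to zero, because $|\langle\psi_1,\psi_h\rangle|\le C\|\psi_h\|_{L^1}=O(h^3)$. It is therefore ergodic, and
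\[
\limsup_{\epsilon\downarrow0}\epsilon^{-5/2}\int\psi_\epsilon\,dB_j=\infty\qquad\text{almost surely.}
\]
At any point $h$ with $h_j=0$, changing $h_j$ to $\epsilon$ changes $M$ by $\int\psi_\epsilon\,dB_j+O(\epsilon^{5/2})$, by the Cauchy--Schwarz inequality. This is positive for some small $\epsilon$. So no such point is a maximizer.

The posterior density of $(u,h)$ is proportional to $e^{\mathbb L_n}p(\vartheta_n+n^{-1/2}u,n^{-1/5}h)$. The prior factor is bounded and converges locally uniformly to $p(\vartheta_0,0)$, which gives (iii). The same change of variables in $BF_n$ produces the Jacobian $n^{-K/5}$. In the limit the integrals over $u$ cancel, which proves Theorem \ref{fore}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lr}]
(i) Maximize the limit in Theorem \ref{limit}(i) with and without the restriction $h=0$. The difference is positive because $\hat h$ is unique and nonzero. If $K=1$ and $h^0=0$, the substitution $h\mapsto\Sigma^{-1/5}h$ and Brownian scaling give (\ref{pivot}). With a common slope, $M$ is restricted to the diagonal. This is the same process with $\Sigma$ replaced by $\mathbf 1^\top\Sigma\mathbf 1>0$.

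(ii) Argue along subsequences. Every $\zeta_j$ now ranges over $\mathbb R$, and $\tilde s_j/s_{nj}\to1$. The map $s\mapsto\psi_{s^{2/5}}$ is differentiable in $L^2$ at $s=1$. By scaling, $\sqrt n\Psi_j=\zeta_j\,\partial_s\psi_{s^{2/5}}|_{s=s_{nj}}+o(1)$ in $L^2$. Hence $W$ is linear in $z$, and it is nondegenerate by (\ref{incr}). The likelihood ratio statistic for $K$ linear restrictions in this Gaussian shift model is $\chi^2_K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conf}]
Since $\{\lambda<0\}$ is open, all earlier results hold with $V_0$ replaced by a compact neighbourhood of it. This neighbourhood contains $\hat\vartheta_n$ with probability tending to one.

(i) It suffices to prove that the coverage tends to $1-\beta$ along the subsequences of Lemma \ref{proc}. Let $W^\perp(\zeta)$ be the residual of $W(0,\zeta)$ after linear regression on $W_0$. Maximizing $\mathbb L$ over $u$ shows that
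\[
LR_n(\tau_n)\Rightarrow LR_\infty=\sup_\zeta\{2W^\perp(\zeta)-\Var W^\perp(\zeta)\}.
\]
By (\ref{incr}), $c|\zeta-\zeta^0|^2\le\Var W^\perp(\zeta)\le C|\zeta-\zeta^0|^2$. Let $G$ be the distribution function of $LR_\infty$. We need three of its properties.

First, $G(0)\le1/2$, since $P\{2W^\perp(\zeta)>\Var W^\perp(\zeta)\}\to1/2$ as $\zeta\to\zeta^0$ with $\zeta\neq\zeta^0$.

Second, $G(t)>0$ for all $t>0$. Indeed, $W^\perp(\zeta)/(1+|\zeta-\zeta^0|^2)$ is a centred Gaussian element of the separable space of continuous functions vanishing at infinity. Its supremum norm is thus arbitrarily small with positive probability, and a small enough norm forces $LR_\infty\le t$.

Third, $G$ is log-concave. The supremum is a convex function of the path, and finite-dimensional Gaussian measures are log-concave \cite{prek}. The property passes to the limit along a countable dense set of $\zeta$. Together with the second property, this makes $G$ continuous on $(0,\infty)$.

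For small $\epsilon>0$ we can therefore choose $q_\pm>0$ with $G(q_\pm)=1-\beta\pm\epsilon$. The limit $G$ is the same for every sequence $\vartheta_n'\to\vartheta_0$, so $q_n(\vartheta_n',\tau_n)\in[q_-,q_+]$ eventually. As $\hat\vartheta_n\to\vartheta_0$ in probability, $q_n(\hat\vartheta_n,\tau_n)\in[q_-,q_+]$ with probability tending to one. All limit points of the coverage lie within $\epsilon$ of $1-\beta$. Let $\epsilon\to0$.

(ii) We have $LR_n(\tau)\le2\{\ell_n(\hat\theta_n)-\ell_n(\vartheta,\tau)\}$. Theorem \ref{global}(i) therefore bounds $q_n(\hat\vartheta_n,\tilde\tau)$ by a constant $C_1$, for all $\tilde\tau\in[0,\tau^*]^K$, with probability tending to one. Each $\tilde\tau\in\mathcal S_n$ then satisfies $\max_{\tilde\vartheta}\ell_n(\tilde\vartheta,\tilde\tau)\ge\ell_n(\theta)-C_1/2$. Apply Theorem \ref{global}(i) again.

(iii) The level follows from (i) and the power from (ii). By Theorem \ref{global}(ii), the divergence between the laws of the sample under $\theta_n$ and $(\vartheta_n,0)$ is at most $Cn\sum_j\gamma_{nj}^{-5}$. If this is bounded along a subsequence, the total variation distance stays away from one along it. If it tends to zero, so does that distance.
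\end{proof}

\end{document}
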